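\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\aH}{\widehat{\alpha}^{H}}
\newcommand{\muP}{\widehat{\mu}^{P}_{n}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}
\begin{document}

\title{\textbf{The Number of Solutions of the Censored Likelihood Equations for a Heavy Tail, and the One that Reduces the Bias of the Mean}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A bias-reduced estimator of a heavy-tailed mean is computed from ``the solution'' of the censored likelihood equations of Peng and Qi (2004). We show that the number of solutions tends to infinity. With $k$ upper order statistics and standardized bias $\Delta$, it is asymptotically normal around $\frac{\sqrt5}{2\pi}\log\frac{k}{1+\Delta^2}$. When $|\Delta|\to\infty$, exactly one solution removes the bias, and all the others reproduce Peng's uncorrected estimator. We identify that solution from the data and find its asymptotic variance, which differs from the one previously stated. We also obtain the asymptotic probability that it has the highest likelihood; this passes from $0$ to $1$ at an iterated-logarithm threshold.
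\end{abstract}

\section{Introduction}\label{sec1}

Let $X_1,\dots,X_n$ be independent copies of a non-negative random variable $X$ whose distribution function belongs to the class of \citet{Ha82}:
\[
1-F(x)=cx^{-\alpha}+dx^{-\beta}+o(x^{-\beta}),\qquad x\to\infty,
\]
where $c>0$, $1<\alpha<2$ and $\beta>\alpha$. Then $\mu:=\mathbf E X$ is finite and the variance is not. Write $X_{1,n}\le\dots\le X_{n,n}$ for the ordered sample, choose $k=k_n$, and put
\[
Z_i:=\log\frac{X_{n-i+1,n}}{X_{n-k,n}},\qquad \overline Z:=\frac1k\sum_{i=1}^kZ_i,\qquad s_n:=\frac{\sqrt k}{n}X_{n-k,n}.
\]
The estimator of \citet{Hi75} is $\aH:=1/\overline Z$. By fitting a Pareto tail with this index, \citet{Pe01} obtained
\[
\muP:=\frac kn X_{n-k,n}\frac{\aH}{\aH-1}+\frac1n\sum_{i=1}^{n-k}X_{i,n}.
\]
If $k$ is so small that the term $dx^{-\beta}$ is negligible, $(\muP-\mu)/s_n$ has a centred normal limit with variance
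\[
\sigma_P^2:=\frac{\alpha}{(2-\alpha)(\alpha-1)^4}.
\]

To allow larger $k$, \citet{PQ04} fitted both terms of the tail by censored maximum likelihood. For trial values $a<b$ of $\alpha$ and $\beta$, set
\[
w:=\frac{1/a-\overline Z}{1/a-1/b},\qquad f_{a,b}(z):=(1-w)ae^{-az}+wbe^{-bz}.
\]
Up to an additive term free of $(a,b)$, the log-likelihood of this fit is $\sum_i\log f_{a,b}(Z_i)$. The equations of Peng and Qi read
\begin{equation}\label{system}
\frac1k\sum_{i=1}^k\frac{be^{-bZ_i}}{f_{a,b}(Z_i)}=1,\qquad
\frac1k\sum_{i=1}^k\frac{Z_i\,be^{-bZ_i}}{f_{a,b}(Z_i)}=\frac1b,
\end{equation}
with the constraint $b>\aH$, which is equivalent to $w<1$. \citet{LPY10} derived an estimator of high quantiles from this fit. \citet{BMNY} integrated it and arrived at an estimator of the mean, which in our notation is
\begin{equation}\label{muhat}
\widehat\mu_n(a,b):=\frac knX_{n-k,n}(1-w)^{1/a}\left\{\frac a{a-1}+\frac{w(1-w)^{-b/a}}{b-1}\right\}+\frac1n\sum_{i=1}^{n-k}X_{i,n},
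\end{equation}
where $(a,b)$ solves (\ref{system}) and $a>1$. A similar construction for the conditional tail expectation is given by \citet{LRO20}.

This definition takes for granted that (\ref{system}) determines $(a,b)$. We ask how many solutions there are, and what (\ref{muhat}) does at each of them. Define
\[
\mathcal S_n:=\{(a,b):\ 1<a<b,\ b>\aH,\ f_{a,b}(0)\ge0,\ (\ref{system})\text{ holds}\},\qquad N_n:=\#\mathcal S_n .
\]
The requirement $f_{a,b}(0)\geq0$ says that $f_{a,b}$ is a probability density on $(0,\infty)$. Thus we count only those solutions that describe a distribution with a finite mean.

The limit theory in the papers above concerns a solution close to $(\alpha,\beta)$. The recent work of \citet{Zh26} gives confidence sets for the tail index that remain valid when $\beta$ is weakly identified. It confines the second-order exponent to a known compact range and does not use (\ref{system}). The closest results on our question come from other fields. \citet{Re85} proved that the number of false maxima of the Cauchy location likelihood has a Poisson limit, so that it stays bounded in probability. \citet{SS04} observed spurious solutions for mixtures of two exponential laws in simulations. \citet{Ht85} discovered that the likelihood ratio for homogeneity in a mixture can diverge. Its iterated-logarithm growth was obtained for gamma mixtures by \citet{LPS03}, through the maximum of a stationary Gaussian process, and \citet{HS05} found the corresponding detection threshold for normal mixtures. We borrow from this literature the idea of replacing the score by a stationary process. A logarithmic number of zeros with a normal limit is also familiar from random polynomials \citep{Ka43,Ma74}. To our knowledge, however, the asymptotic number of solutions has not been determined, either for (\ref{system}) or for exponential mixtures.

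Section \ref{sec2} states the results, and Section \ref{sec3} evaluates them for the Fr\'echet law. The proofs are in Section \ref{sec4}, followed by concluding notes in Section \ref{sec5}. The Appendix treats the solutions at the two ends of the parameter range.

\section{Main results}\label{sec2}

A solution with large $b$ is determined by the observations just above $X_{n-k,n}$. We therefore place the third-order condition on the density: for large $x$, $F$ has a continuous derivative and
\begin{equation}\label{C1}
F'(x)=c\alpha x^{-\alpha-1}+d\beta x^{-\beta-1}+O(x^{-\gamma-1}),\qquad 1<\alpha<2,\quad \alpha<\beta<\gamma .
\end{equation}
The value $d=0$ is allowed. Put
\[
A_n:=dc^{-\beta/\alpha}(k/n)^{\beta/\alpha-1},\qquad \Delta_n:=\sqrt k\,A_n,\qquad L_n:=\log\frac k{1+\Delta_n^2},
\]
and suppose that
\begin{equation}\label{C2}
k\to\infty,\qquad k/n\to0,\qquad \sqrt k\,A_n^2\to0,\qquad \sqrt k\,(k/n)^{\gamma/\alpha-1}\to0 .
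\end{equation}
Then $\frac12\log k\le L_n\le\log k$ for large $n$. Conditions (\ref{C2}), together with $|\Delta_n|\to\infty$, are the counterparts of those imposed on $k$ by \citet{PQ04} and \citet{BMNY}.

\begin{example}\label{ex}
The Fr\'echet law $F(x)=\exp(-x^{-\alpha})$ satisfies (\ref{C1}) with $c=1$, $d=-1/2$, $\beta=2\alpha$ and $\gamma=3\alpha$, so that $A_n=-k/(2n)$. For $k=\lfloor n^\epsilon\rfloor$, (\ref{C2}) holds if $0<\epsilon<4/5$, and $|\Delta_n|\to\infty$ if $\epsilon>2/3$. Here $L_n\sim\min(\epsilon,2-2\epsilon)\log n$.
\end{example}

Our first theorem determines $N_n$ up to a bounded error, and the second is the resulting limit law. Neither requires $|\Delta_n|\to\infty$.

\begin{theorem}\label{T1}
Assume (\ref{C1}) and (\ref{C2}). For each $n$, the sample can be constructed together with a centred stationary Gaussian process $Y$ with covariance function $2\operatorname{sech}^3(u/2)-\operatorname{sech}(u/2)$ in such a way that
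\[
N_n=\#\{u\in[\log(1+\Delta_n^2),\,\log k]:\ Y(u)=0\}+O_p(1).
\]
\end{theorem}

\begin{theorem}\label{T2}
Assume (\ref{C1}) and (\ref{C2}). There is an absolute constant $\sigma_N>0$ such that
\[
\frac1{\sqrt{L_n}}\left(N_n-\frac{\sqrt5}{2\pi}L_n\right)\overset d\to\mathcal N(0,\sigma_N^2).
\]
\end{theorem}

So the probability of a unique solution tends to zero. Call the element of $\mathcal S_n$ with the smallest $b$ the \emph{first solution}. Denote it by $(\widehat\alpha,\widehat\beta)$, and the set of the others by $\mathcal S_n'$.

\begin{theorem}\label{T3}
Assume (\ref{C1}), (\ref{C2}) and $|\Delta_n|\to\infty$.

\noindent(i) The first solution is well defined with probability tending to one and is consistent for $(\alpha,\beta)$. Moreover,
\[
\frac{\widehat\mu_n(\widehat\alpha,\widehat\beta)-\mu}{s_n}\overset d\to\mathcal N(0,\sigma_*^2(\alpha,\beta)),\qquad
\sigma_*^2(\alpha,\beta):=\frac{\alpha}{(2-\alpha)(\alpha-1)^4}\left(\frac{\beta-\alpha+1}{\beta-1}\right)^4 .
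\]
(ii) The other solutions satisfy $\max_{\mathcal S_n'}\Delta_n^2/b=O_p(1)$ and
\[
\max_{(a,b)\in\mathcal S_n'}\left\{\sqrt k\,|a-\aH|+\frac{|\widehat\mu_n(a,b)-\muP|}{s_n}\right\}=O_p\left(\frac1{|\Delta_n|}\right).
\]
They therefore share the diverging bias of Peng's estimator, which satisfies
\[
\frac{\muP-\mu}{s_n}+B\Delta_n\overset d\to\mathcal N(0,\sigma_P^2),\qquad B:=\frac{(\beta-\alpha)^2}{\beta(\alpha-1)^2(\beta-1)} .
\]
\end{theorem}

The customary way to choose among roots is to compare their likelihoods. The next theorem shows that $|\Delta_n|\to\infty$ is not enough for this rule to work. We write $\Phi$ for the standard normal distribution function.

\begin{theorem}\label{T4}
Under the assumptions of Theorem \ref{T3}, the probability that the first solution has the highest likelihood in $\mathcal S_n$ equals
\[
\Phi\left(I|\Delta_n|-\sqrt{2\log\log k}\right)+o(1),\qquad I:=\frac{(\beta-\alpha)^2}{\beta\sqrt{\alpha(2\beta-\alpha)}} .
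\]
\end{theorem}

Theorem \ref{T3} and Slutsky's lemma give the following.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{T3},
\[
\frac{\widehat\mu_n(\widehat\alpha,\widehat\beta)-\mu}{s_n\,\sigma_*(\widehat\alpha,\widehat\beta)}\overset d\to\mathcal N(0,1).
\]
A data-dependent choice $(a_n,b_n)\in\mathcal S_n$ satisfies $\widehat\mu_n(a_n,b_n)-\mu=O_p(s_n)$ if and only if it is the first solution with probability tending to one.
\end{corollary}

\section{Illustration}\label{sec3}

For a given $k$, Corollary \ref{cor} leads to an interval of asymptotic level $1-\zeta$.\medskip

\noindent\textbf{Step 1:} Find the element $(\widehat\alpha,\widehat\beta)$ of $\mathcal S_n$ with the smallest $b$. No prior bound on $\beta$ is needed.

\noindent\textbf{Step 2:} Evaluate (\ref{muhat}) and $\sigma_*$ at this point.

\noindent\textbf{Step 3:} Report $\widehat\mu_n(\widehat\alpha,\widehat\beta)\pm\Phi^{-1}(1-\zeta/2)\,s_n\sigma_*(\widehat\alpha,\widehat\beta)$.\medskip

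With an asymptotically equivalent normalization, Theorem 2.4 of \citet{BMNY} states the variance
\[
\sigma_0^2:=\frac{\alpha^2\beta^4}{(\alpha-1)^4(\alpha-\beta)^4}+\frac2{2-\alpha}+\frac{2\alpha\beta^2}{(\alpha-1)^2(\alpha-\beta)^2}.
\]
Their proof discards the second term in the braces of (\ref{muhat}) and the fluctuation of the factor in front of the braces. Neither is negligible on the scale $s_n$. By Corollary \ref{cor}, no choice of solution has a normal limit with a variance other than $\sigma_*^2$. Table \ref{tab} compares the formulas for the two models used in their simulations. Its entries are evaluations of the formulas; we have run no simulation.

\begin{table}[h]\centering
\begin{tabular}{cccccc}\hline
$\alpha$&$B$&$\sigma_P^2$&$\sigma_*^2$&$\sigma_0^2$&$\sigma_0/\sigma_*$\\\hline\hline
1.5&1.50&48.0&117.2&628.0&2.31\\
1.7&0.72&23.6&37.8&227.0&2.45\\\hline
\end{tabular}
\caption{Asymptotic constants for the Fr\'echet law ($\beta=2\alpha$).}\label{tab}
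\end{table}

For this law $I=1/\sqrt{12}$, so the transition in Theorem \ref{T4} occurs at $k\sim(96\,n^2\log\log n)^{1/3}$.

\section{Proofs}\label{sec4}

We write $A=A_n$, $\Delta=\Delta_n$ and
\[
\lambda:=\beta/\alpha,\qquad\tau:=\lambda-1,\qquad D:=1+\Delta^2,\qquad\delta:=|A|+k^{-1/2}.
\]
By (\ref{C2}), $\sqrt k\,\delta^2\to0$ and $D=o(\sqrt k)$. The positive constants $C$ and $c_0$ may change from line to line. The Laplace transform of $h$ is $\widetilde h(p):=\int_0^\infty e^{-pz}h(z)\,dz$.

\subsection{Proof of Theorem \ref{T1}}

\noindent\textbf{Reduction to an exact model.} Condition on $X_{1,n},\dots,X_{n-k,n}$, with $X_{n-k,n}=x$ large. The $\alpha Z_i$ are then the ordered values of $k$ independent variables with density
\[
\psi(z\mid x)=\frac{e^{-z}\{1+O(x^{\alpha-\gamma})\}+(d/c)x^{\alpha-\beta}\lambda e^{-\lambda z}}{1+(d/c)x^{\alpha-\beta}+O(x^{\alpha-\gamma})}.
\]
Since $X_{n-k,n}=(cn/k)^{1/\alpha}\{1+O_p(\delta)\}$, condition (\ref{C2}) gives
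\begin{equation}\label{dens}
\sup_{z>0}\left|\frac{\psi(z\mid X_{n-k,n})}{\psi_A(z)}-1\right|=o_p(k^{-1/2}),\qquad\psi_A(z):=(1-A)e^{-z}+A\lambda e^{-\lambda z}.
\end{equation}
The Hellinger distance between the two $k$-fold product laws therefore tends to zero in probability. After a change on an event of vanishing probability, we may assume that the $\alpha Z_i$ are the ordered values of independent variables $E_1,\dots,E_k$ with density $\psi_A$, independent of $X_{1,n},\dots,X_{n-k,n}$.

Let $P_A$ be their law, $P_k$ their empirical law, and $F_A,F_k$ the corresponding distribution functions. Thus $P_0$ is the standard exponential law, and $\psi_A\le2\psi_0$ for large $n$. We write $Ph$ for $\int h\,dP$. Put
\[
\kappa:=\aH/\alpha=1/P_kz=1+O_p(\delta),\qquad z_i:=\kappa E_i ,
\]
and let $\Pi_k$ be the empirical law of the $z_i$, which has mean one.\medskip

\noindent\textbf{New coordinates.} For $a<b$ put
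\[
p_1:=1-a/\aH,\quad p_2:=1-b/\aH,\quad q:=-p_1p_2,\quad t:=-p_1-p_2 .
\]
Then $p_1>p_2$ are the roots of $Q(p):=p^2+tp-q$, so $(q,t)$ determines $(a,b)$. Define functions $\varphi,R,h_1,h_2$ of $z$ by
\[
\widetilde\varphi=\frac{(p-1)^2}{pQ},\quad R=1+q\varphi,\quad
\widetilde h_1=\frac{(p-1)^2(p+t)}{Q^2},\quad \widetilde h_2=\frac{(p-1)^2(p-1-t)}{Q^2}.
\]
They are entire in $(z,q,t)$. We have $\widetilde R=\{(1+q)p+t-2q\}/Q$, $\widetilde R(1)=1$ and $\widetilde R'(1)=-1$. Hence $e^{-z}R(z)$ is the combination of $e^{-az/\aH}$ and $e^{-bz/\aH}$ with mass one and mean one, that is,
\begin{equation}\label{fR}
f_{a,b}(z)=\aH e^{-\aH z}R(\aH z).
\end{equation}
Explicitly, with $\vartheta:=p_1-p_2$,
\begin{equation}\label{Rform}
R(z)=e^{p_1z}\{(1+q)e^{-\vartheta z}+w_1(1-e^{-\vartheta z})\},\qquad w_1:=-p_2(1-p_1)^2/\vartheta .
\end{equation}
The inequalities in the definition of $\mathcal S_n$ become
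\begin{equation}\label{adm}
p_2<p_1<1-1/\aH,\qquad p_2<0,\qquad q\ge-1 .
\end{equation}
Fix $\varsigma\in(1-1/\alpha,1/2)$. We work on the event $0<1-1/\aH<\varsigma$, whose probability tends to one. There (\ref{adm}) implies $-1<p_1<\varsigma$ and $t>-\varsigma$, and we may put
\[
u:=\log(1+2t).
\]
The log-likelihood of $(a,b)$ minus that of the Pareto fit is $\Lambda:=k\,\Pi_k\log R$.

\begin{lemma}\label{L1}
Let (\ref{adm}) hold and let $V$ be the kernel of $Q(d/dz)^2$. System (\ref{system}) holds if and only if $\Pi_k(h/R)=P_0h$ for all $h\in V$, and if and only if
\begin{equation}\label{newsys}
\Pi_k(h_1/R)=\Pi_k(h_2/R)=0 .
\end{equation}
\end{lemma}

\pf The functional $h\mapsto\Pi_k(h/R)-P_0h$ always vanishes at $R$ and $zR$. By (\ref{fR}), system (\ref{system}) says that it vanishes at $e^{p_2z}$ and $ze^{p_2z}$. These four functions span $V$, because $w_1\ne0$. Next, $h_1,h_2\in V$ are linearly independent because $1+2t\neq0$, and the factor $(p-1)^2$ gives
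\begin{equation}\label{orth}
P_0h_j=P_0(zh_j)=0 .
\end{equation}
No non-zero combination of $R$ and $zR$ has property (\ref{orth}), since the density $e^{-z}R(z)$ has positive variance. So $R,zR,h_1,h_2$ also span $V$.\eop

Let $g_j=g_j(z;t)$ denote $h_j$ at $q=0$. Note that $\varphi=g_1$ at $q=0$. Since $|(p-1)/p|=1$ on the line $\operatorname{Re}p=1/2$, Plancherel's theorem shows that the functions $g_1(\cdot\,;t)$, $g_2(\cdot\,;t)$, $t>-1/2$, have the same inner products in $L^2(P_0)$ as the functions $e^{-tz}$, $\{1-(1+2t)z\}e^{-tz}$. This is the classical orthogonalization of exponentials by Blaschke factors. In particular
\begin{equation}\label{inner}
P_0g_1^2=P_0g_2^2=e^{-u},\qquad P_0(g_1g_2)=0 .
\end{equation}
Also $P_Ag_j=A\lambda\widetilde g_j(\lambda)=Am_j(t)$, where
\[
m_1(t):=\frac{\tau^2}{\lambda(\lambda+t)},\qquad m_2(t):=\frac{\tau^2(\tau-t)}{\lambda(\lambda+t)^2}.
\]
With a Wiener process $W$ to be chosen below, define
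\[
\widehat Y_j(u):=\sqrt k\,e^{u/2}P_kg_j,\qquad Y_j(u):=e^{u/2}\int_0^\infty g_j(z;t)e^{-z/2}\,dW(z).
\]
The $Y_j$ have versions holomorphic in $|\operatorname{Im}u|<\pi/2$. By the above, $Y_1$ is stationary on the real line with covariance $\operatorname{sech}(u/2)$. The Laplace transforms show that $e^{u/2}g_2=2\partial_u(e^{u/2}g_1)$. Hence $Y_2=2Y_1'$, and $Y:=Y_2$ has the covariance stated in the theorem.\medskip

\noindent\textbf{Linearization on blocks.} Let $u_*:=\log(1+2\tau)$, and let $r\in(0,1/4)$ be a small constant. For $v\in\{u_*,u_*+2r,u_*+4r,\dots\}$ consider the block $J_v:=[v-r,v+r)$. We always write $T:=e^v$.

\begin{lemma}\label{L2}
There are constants $r,q_0,\delta_0>0$ and random variables $\xi_v\geq0$ with $\mathbf E\xi_v^2\le C$ such that the following holds whenever
\[
\delta_v:=|A|+|\kappa-1|+\sqrt{T/k}\,\xi_v\le\delta_0 .
\]
There are functions $q(u)$ and $\Xi(u)$, holomorphic in $|u-v|<3r$ and real for real $u$, with
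\begin{equation}\label{lin}
q(u)=k^{-1/2}e^{u/2}\widehat Y_1(u)+O(\delta_v^2)=O(\delta_v),\qquad
\Xi(u)=\widehat Y_2(u)+O(\sqrt{k/T}\,\delta_v^2).
\end{equation}
The elements of $\mathcal S_n$ with $u\in J_v$ and $|q|\le q_0$ are exactly the points with $u\in J_v$, $\Xi(u)=0$ and $q=q(u)$. At these points,
\begin{equation}\label{lik}
2\Lambda=\widehat Y_1(u)^2+O(k\delta_v^3/T).
\end{equation}
The constants do not depend on $v$ or $n$.
\end{lemma}

\pf Treat $q,\kappa,u$ as complex variables with $|q|,|\kappa-1|,|u-v|\le4r$. If $r$ is small, the roots of $Q$ satisfy $p_1=O(|q|/T)$, $p_2=-t-p_1$ and $\operatorname{Re}(\kappa\vartheta)\ge c_0T$. Partial fractions give
\begin{align*}
R(z)&=\{1+O(|q|/T)\}e^{p_1z}+O(|q|)e^{p_2z},\\
h_j(z)&=\{O(1/T)+O(1/T)z\}e^{p_1z}+\{O(1)+O(T)z\}e^{p_2z},
\end{align*}
where the $O$-terms do not depend on $z$. So the functions
\[
H_0:=e^u\log R(\kappa z),\qquad H_j:=e^u(h_j/R)(\kappa z),\quad j=1,2,
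\]
are holomorphic in $(q,\kappa,u)$ and are bounded, for $z\geq0$, by $C(1+z+Te^{-c_0Tz})$. Under $P_0$ this envelope has mean $O(1)$ and second moment $O(T)$. Hence $P_0H_j=O(1)$, $(P_A-P_0)H_j=O(|A|)$ and $\mathbf E|(P_k-P_A)H_j|^2\le CT/k$.

Let $\xi_v$ be the maximum of $\sqrt{k/T}\,|(P_k-P_A)H_j|$ over $j$ and over the polydisc of radius $3r$. Cauchy's formula gives $\mathbf E\xi_v^2\le C$. On that polydisc, $|(P_k-P_0)H_j|\le C\delta_v$.

At $(q,\kappa)=(0,1)$, relations (\ref{orth}) and (\ref{inner}) give, for $j=1,2$,
\[
P_0H_j=0,\quad \partial_\kappa P_0H_j=e^uP_0\{(z-1)g_j\}=0,\quad \partial_qP_0H_j=-e^uP_0(g_jg_1)=-\mathbf 1_{\{j=1\}}.
\]
Since $P_0R\equiv1$, also $\partial_q^2P_0H_0=-1$ there. At $q=0$ and any $\kappa$, we have $H_0=0$ and $\partial_qH_0=H_1$. Now give $\kappa$ its observed value and put $\ell_j:=e^uP_kg_j=O(\delta_v)$. For $|q|\le r$ and $\delta_v\le r$, Cauchy's estimates yield
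\begin{gather*}
P_kH_1=\ell_1-q+O(|q|^2+\delta_v^2),\qquad P_kH_2=\ell_2+O(|q|^2+\delta_v^2),\\
P_kH_0=q\ell_1-q^2/2+O(|q|^3+\delta_v^3).
\end{gather*}
Choose $q_0$ small, and then $\delta_0$ small. By Rouch\'e's theorem, $P_kH_1$ has exactly one zero $q(u)$ in $|q|\le q_0$, and this zero is simple. It is therefore holomorphic in $u$ and real for real $u$, and it equals $\ell_1+O(\delta_v^2)$. For real $u$, the point $(q(u),t)$ satisfies (\ref{adm}). Let $\Xi(u)$ be $\sqrt k\,e^{-u/2}P_kH_2$ evaluated at $q(u)$. The assertions now follow from Lemma \ref{L1} and $\Lambda=ke^{-u}P_kH_0$.\eop

\begin{lemma}\label{L3}
The $E_i$ and $W$ can be constructed so that, simultaneously for all $v\le\log k$ and $j=1,2$,
\[
\sup_{|u-v|\le3r}|\widehat Y_j(u)-\Delta e^{u/2}m_j(t)-Y_j(u)|\le O_p(1)\,(T/k)^{1/5}.
\]
\end{lemma}

\pf Let $\mathbb U_k$ be the uniform empirical process of the $F_A(E_i)$. By the weighted approximation of \citet{CCHM86}, there is a construction with Brownian bridges $\mathbb B_k$ such that
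\[
\sup_{1/k\le s\le1-1/k}\frac{|\mathbb U_k(s)-\mathbb B_k(s)|}{\{s(1-s)\}^{3/10}}=O_p(k^{-1/5}).
\]
This extends to $0<s<1$. Indeed, on the two remaining intervals $|\mathbb U_k(s)|\le O_p(1)\sqrt k\,s(1-s)$ by (\ref{Wel}) and its mirror image, and $\mathbb B_k$ is handled by Brownian scaling.

We have $|\partial_zg_j|\le C(1/T+Te^{-c_0Tz})$ and $F_A(1-F_A)\le C\min(z,e^{-z})$. Integration by parts shows that replacing $\mathbb U_k$ by $\mathbb B_k$ in
\[
\widehat Y_j(u)-\Delta e^{u/2}m_j(t)=e^{u/2}\int g_j\,d(\mathbb U_k\circ F_A)
\]
causes an error $O_p(k^{-1/5})T^{1/2-3/10}$, simultaneously for all $v$.

Choose $W$ so that $\mathbb B_k(F_A(z))=\int_0^z\sqrt{\psi_A}\,dW-F_A(z)\int_0^\infty\sqrt{\psi_A}\,dW$. The resulting Gaussian term is $e^{u/2}\int(g_j-P_Ag_j)\sqrt{\psi_A}\,dW$. It differs from $Y_j(u)$ by a holomorphic function whose second moment is $O(A^2)$ on $|u-v|\leq4r$. There are $O(\log k)$ blocks, so by Cauchy's formula the largest difference is $O_p(|A|\sqrt{\log k})=o_p(k^{-1/5})$.\eop

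\noindent\textbf{Counting.} The sum $\sum_{v\le\log k}(T/k)^{3/10}\xi_v^2$ has bounded expectation. Hence, simultaneously for $v\leq\log k$,
\begin{equation}\label{xi}
\xi_v\le O_p(1)(k/T)^{3/20}.
\end{equation}
Fix $\varepsilon>0$ and take $M$ large. Each of the finitely many exceptional events discarded below then has probability less than $\varepsilon$ for large $n$.

By (\ref{xi}), $\delta_v\le\delta_0$ on all blocks with $T\le k/M$. By Lemmas \ref{L2} and \ref{L3} and $\sqrt k\,\delta^2\to0$, these blocks satisfy
\begin{equation}\label{key}
\sup_{|u-v|<3r}|\Xi(u)-\Delta e^{u/2}m_2(t)-Y_2(u)|\le o_p(1)T^{-1/2}+O_p(1)(T/k)^{1/5},
\end{equation}
where the random factors depend on neither $v$ nor $M$. By Lemma \ref{A3}(b), all solutions in blocks with $M\le T\le k/M$ have $|q|\le q_0$. In these blocks the solutions are thus in bijection with the zeros of $\Xi$. Finally, $|e^{u/2}m_j(t)|\le CT^{-1/2}$ on the discs, and $|e^{u/2}m_2(t)|\ge c_0T^{-1/2}$ on $J_v$ when $T\ge M$. We divide the range of $u$ into five zones.

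\emph{Zone 1: below all blocks with $T\ge M$.} By passing to subsequences, we may suppose that $\Delta$ converges or that $|\Delta|\to\infty$. In the first case there are $O_p(1)$ solutions, by Lemma \ref{A2}(c). In the second case, Lemma \ref{A2}(a,b) places all of them in $J_{u_*}$, with $|q|\le q_0$. By (\ref{key}), $\Xi/\Delta$ converges uniformly on $|u-u_*|<3r$ to $e^{u/2}m_2(t)$, whose only zero there is the simple zero $u_*$. By Rouch\'e's theorem and conjugation symmetry, Zone 1 then contains exactly one solution with probability tending to one.

\emph{Zone 2: blocks with $M\le T\le D/M$.} On these blocks the drift in (\ref{key}) is at least $c_0\sqrt{D/T}$ in modulus, and the error is $o_p(1)$. Moreover
\[
\sum_{T\le D/M}\mathbf P\left(\sup_{J_v}|Y_2|\ge\tfrac12c_0\sqrt{D/T}\right)\le\sum_{T\le D/M}CT/D\le C/M .
\]
So, outside an exceptional event, there is no solution here.

\emph{Zone 3: the remaining blocks with $M\le T\le MD$.} There are $O(\log M)$ of them. On each, $\sup_{|u-v|\le2r}|\Xi|=O_p(1)$. Also $1/|\Xi(v)|=O_p(1)$, since $Y_2(v)$ has a bounded density and the error in (\ref{key}) is $o_p(1)$. Jensen's formula gives $O_p(1)$ zeros.

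\emph{Zone 4: blocks with $MD<T\le k/M$.} Put $\eta_v:=(D/T)^{1/6}+(T/k)^{1/6}$. By (\ref{key}), Lemma \ref{L3} and Cauchy's estimate, outside an exceptional event all these blocks satisfy
\begin{equation}\label{close}
|\Xi-Y_2|,\ |\Xi'-Y_2'|,\ |\widehat Y_1-Y_1|\ \le\ \eta_v\quad\text{on }\overline{J_v}.
\end{equation}
Since $\sum\eta_v^{1/2}\le CM^{-1/12}$, Lemma \ref{A1} shows that, outside a further exceptional event, $\Xi$ and $Y_2$ have the same number of zeros in every one of these blocks.

\emph{Zone 5: above all blocks with $T\le k/M$.} Lemma \ref{A3}(c) gives $O_p(1)$ solutions.

Zone 4 covers $[\log D,\log k]$ except for two intervals of length $O(\log M)$, in which the stationary process $Y_2$ has $O_p(1)$ zeros. So, outside an event of probability $O(\varepsilon)$, the two counts in the theorem differ by a tight amount. As $\varepsilon$ was arbitrary, the proof is complete.\eop

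\subsection{Proof of Theorem \ref{T2}}

We use the following result of \citet{AL21}, which goes back to \citet{Cu76}. Let a centred stationary Gaussian process have a covariance function $\rho$ in the Schwartz class, with $\rho(0)=1$. Then its number of zeros in $[0,L]$, centred at $L\sqrt{-\rho''(0)}/\pi$ and divided by $\sqrt L$, has a centred normal limit with positive variance as $L\to\infty$.

In our case $\rho(u)=2\operatorname{sech}^3(u/2)-\operatorname{sech}(u/2)=1-\frac58u^2+O(u^4)$, so $-\rho''(0)=5/4$. The interval in Theorem \ref{T1} has length $L_n\to\infty$, and the result follows.\eop

\subsection{Proof of Theorem \ref{T3}}

We saw that Zone 1 contains exactly one solution and Zone 2 contains none. Since $b=\aH(1+t+p_1)$, that solution is the first one, and $\max_{\mathcal S_n'}\Delta^2/b=O_p(1)$. Let $\widehat q,\widehat t,\widehat u$ be its coordinates, and put $G_j:=Y_j(u_*)/\sqrt{1+2\tau}$. We have $m_2'(\tau)=-\tau^2/\{\lambda(1+2\tau)^2\}$. So (\ref{key}), (\ref{lin}) and Lemma \ref{L3} give
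\begin{equation}\label{tq}
\Delta(\widehat t-\tau)=\frac{\lambda(1+2\tau)^2}{\tau^2}G_2+o_p(1),\qquad
\sqrt k\,\widehat q=(1+2\widehat t)\{\Delta m_1(\widehat t)+G_1\}+o_p(1).
\end{equation}
In particular $\widehat q=O_p(\delta)$, $\widehat\alpha=\alpha+O_p(\delta)$ and $\widehat\beta=\alpha(1+\widehat t)+O_p(\delta)$. This proves consistency.

In Zones 3 and 4 we have $T>D/M$, and (\ref{lin}) gives $\sqrt k\,|q|/t\le O_p(|\Delta|)/T+C\xi_v/\sqrt T$. Moreover $\mathbf E\sum_{T>D/M}\xi_v^2/T\le CM/D$. In Zone 5, $\sqrt k\,|q|/t=O_p(k^{-1/2})$ by Lemma \ref{A3}(a). Therefore
\begin{equation}\label{small}
\max_{\mathcal S_n'}\sqrt k\,|q|/t=O_p(1/|\Delta|).
\end{equation}

Next we compare (\ref{muhat}) with $\muP$. At all solutions, $p_1=O(|q|/t)$, $w=p_1(1-p_2)/\vartheta=O(|q|/t)$ and $bw=O_p(1)$. The factor multiplying $(k/n)X_{n-k,n}$ in (\ref{muhat}) is thus
\[
1+\frac{1-w}{a-1}+\frac w{b-1}+O_p(w^2)=\int_0^\infty e^zf_{a,b}(z)\,dz+O_p(w^2).
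\]
By (\ref{fR}), the integral is $\widetilde R(1-1/\aH)$. Hence, uniformly over $\mathcal S_n$,
\begin{equation}\label{corr}
\frac{\widehat\mu_n(a,b)-\muP}{s_n}=\frac{\aH\sqrt k\,q}{(\aH-1)(a-1)(b-1)}+O_p(\sqrt k\,q^2/t^2).
\end{equation}
Together with (\ref{small}) and $a-\aH=-\aH p_1$, this proves the uniform bound in (ii).

For the first solution put $\varrho:=(\beta-\alpha+1)/(\beta-1)$ and
\[
\chi(t):=\frac{(1+2t)m_1(t)}{\alpha(1+t)-1},\quad\text{so that}\quad \chi(\tau)=\frac{\tau^2}{\lambda(\beta-1)},\quad\frac{\chi'(\tau)}{\chi(\tau)}=-\frac{\varrho}{1+2\tau}.
\]
Inserting (\ref{tq}) into (\ref{corr}) and expanding $\chi$ at $\tau$, we obtain
\begin{equation}\label{first}
\frac{\widehat\mu_n(\widehat\alpha,\widehat\beta)-\muP}{s_n}=B\Delta+\frac{\alpha\sqrt{1+2\tau}}{(\alpha-1)^2(\beta-1)}\{Y_1(u_*)-\varrho Y_2(u_*)\}+o_p(1).
\end{equation}
Since $\alpha(1+2\tau)=2\beta-\alpha$ and $\varrho^2-1=(2-\alpha)(2\beta-\alpha)/(\beta-1)^2$, the Gaussian term has variance $\sigma_P^2(\varrho^2-1)(\varrho^2+1)$.

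It remains to expand $\muP$. Let $\mu(x):=\mathbf E(X\mid X>x)$ and
\[
\overline\mu_n:=\frac kn\mu(X_{n-k,n})+\frac1n\sum_{i=1}^{n-k}X_{i,n},
\]
which is independent of the $E_i$. By (\ref{dens}),
\[
\frac{\mu(X_{n-k,n})}{X_{n-k,n}}=\frac{(1-A)\alpha}{\alpha-1}+\frac{A\beta}{\beta-1}+o_p(k^{-1/2}).
\]
Also $\aH/(\aH-1)=\alpha/(\alpha-P_kz)$ and $P_kz=1-A\tau/\lambda+k^{-1/2}G_0$, where $G_0:=\sqrt k(P_k-P_A)z$. It follows that
\begin{equation}\label{peng}
\frac{\muP-\overline\mu_n}{s_n}=-B\Delta+\frac\alpha{(\alpha-1)^2}G_0+o_p(1).
\end{equation}

Define $x_n$ by $1-F(x_n)=k/n$, and let $K_n:=\#\{i:X_i>x_n\}$. Vervaat's lemma for the tail empirical process \citep[Appendix A]{dHF06} gives
$X_{n-k,n}/x_n-1=(K_n-k)/(\alpha k)+o_p(k^{-1/2})$. By (\ref{C1}), both $\mu(x)/x$ and $\mu'(x)$ tend to $\alpha/(\alpha-1)$. Consequently
\begin{align*}
\sum_{i=1}^{n-k}X_{i,n}&=\sum_{i=1}^nX_i\mathbf 1_{\{X_i\le x_n\}}+(K_n-k)x_n+o_p(\sqrt k\,x_n),\\
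k\mu(X_{n-k,n})&=k\mu(x_n)+(K_n-k)x_n/(\alpha-1)+o_p(\sqrt k\,x_n).
\end{align*}
Up to $o_p(s_n)$, $\overline\mu_n$ is therefore the average of the variables $X_i\mathbf 1_{\{X_i\le x_n\}}+\mu(x_n)\mathbf 1_{\{X_i>x_n\}}$. They have mean $\mu$ and are bounded by $Cx_n$. Their variance is asymptotic to
\[
\frac knx_n^2\left\{\frac\alpha{2-\alpha}+\frac{\alpha^2}{(\alpha-1)^2}\right\}=\frac knx_n^2\left\{\sigma_P^2-\frac{\alpha^2}{(\alpha-1)^4}\right\}.
\]
By Lindeberg's theorem, $(\overline\mu_n-\mu)/s_n$ has a centred normal limit whose variance is the expression in braces.

By Lemma \ref{L3}, $Y_j(u_*)=\sqrt{k(1+2\tau)}\,(P_k-P_A)g_j(\cdot\,;\tau)+o_p(1)$. So, by (\ref{orth}) and (\ref{inner}), $G_0$, $Y_1(u_*)$ and $Y_2(u_*)$ are asymptotically independent standard normal variables, asymptotically independent of $(\overline\mu_n-\mu)/s_n$. Now (\ref{peng}) gives the limit law in (ii). On adding (\ref{first}), the terms $B\Delta$ cancel and the variance becomes $\sigma_P^2\varrho^4=\sigma_*^2$. This proves (i).\eop

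\subsection{Proof of Theorem \ref{T4}}

At $u_*$, the function $e^{u/2}m_1(t)$ has value $I$ and derivative $\frac12e^{u_*/2}m_2(\tau)=0$. By (\ref{tq}) and Lemma \ref{L3}, $\widehat Y_1(\widehat u)=I\Delta+Y_1(u_*)+o_p(1)$. The remainder in (\ref{lik}) is $O_p(k\delta^3)=o_p(|\Delta|)$. So the first solution has
\begin{equation}\label{l1}
\sqrt{2\Lambda}=I|\Delta|+\operatorname{sign}(\Delta)Y_1(u_*)+o_p(1).
\end{equation}

In Zones 3 and 4, the remainder in (\ref{lik}) is at most $O_p(k\delta^3)/T+C\sqrt{T/k}\,\xi_v^3$. By (\ref{xi}), this is $O_p(1)$ uniformly. Hence $\Lambda=O_p(1)$ in Zone 3. In Zone 5, $\Lambda\le O_p(1)$ by Lemma \ref{A3}(c).

Let $Y^{\max}$ be the supremum of $|Y_1|$ over Zone 4. Suppose that a standardized stationary Gaussian process has a finite positive second spectral moment and a covariance that is $o(1/\log u)$. Then its maximum over $[0,L]$ is $\sqrt{2\log L}+o_p(1)$ \citep[Theorem 8.2.7]{LLR83}. We apply this to $\pm Y_1$. The length of Zone 4 is of exact order $\log k$, so $Y^{\max}=\sqrt{2\log\log k}+o_p(1)$.

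By (\ref{close}), $|\widehat Y_1|\le Y^{\max}+2M^{-1/6}$ throughout Zone 4. Conversely, with probability tending to one, $Y^{\max}$ is attained at an interior point, which is a zero of $Y_2$. By Lemma \ref{A1}, $\Xi$ has a zero in the same component of $\{u\in J_v:|Y_2|\le\eta_v\}$. On that component $Y_1$ varies by at most $\eta_v$, since $Y_1'=Y_2/2$. So some solution in Zone 4 has $|\widehat Y_1|\ge Y^{\max}-4M^{-1/6}$. As $M$ can be arbitrarily large, (\ref{lik}) gives
\[
\Big(2\max_{\mathcal S_n'}\Lambda\Big)^{1/2}=\sqrt{2\log\log k}+o_p(1).
\]
Since $Y_1(u_*)$ is standard normal, comparison with (\ref{l1}) completes the proof.\eop

\section{Concluding notes}\label{sec5}

The likelihood equations have about $\sqrt5/(2\pi)\approx0.36$ solutions per unit of $\log b$, between $b\asymp1+\Delta_n^2$ and $b\asymp k$. These solutions fit the sampling noise just above the threshold. When the bias dominates, they leave it uncorrected, and one further solution, the first, removes it. The price of doing so is the factor $\{(\beta-\alpha+1)/(\beta-1)\}^4$ in the variance of the estimated mean.

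The growth of $N_n$ is slow, and at moderate sample sizes the bounded term in Theorem \ref{T1} may be as large as the main term. Condition (\ref{C1}) is stronger than a third-order condition on $F$ itself, and $k$ is non-random throughout. For bounded $\Delta_n$ we have counted the solutions, but we have not derived the law of the estimator at the first one.

\appendix
\section{Appendix}

\subsection{Auxiliary results}

We use two standard facts. The first is a pair of bounds on the ratio of the empirical to the true distribution function \citep{We78}: for every $\varepsilon>0$,
\begin{equation}\label{Wel}
\sup_{z>0}\frac{F_k(z)}{F_A(z)}=O_p(1),\qquad
\lim_{K\to\infty}\limsup_{n\to\infty}\mathbf P\left(\sup_{F_A(z)\ge K/k}\left|\frac{F_k(z)}{F_A(z)}-1\right|>\varepsilon\right)=0 .
\end{equation}
The second follows from Rouch\'e's theorem in several variables \citep{AY83}.
\begin{itemize}
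\item[(R)] Let holomorphic maps $\Theta_n$ with values in $\mathbb C^2$ converge to $\Theta$ uniformly near a compact set $\mathcal K\subset\mathbb C^2$. If every zero of $\Theta$ in $\mathcal K$ is isolated in $\mathbb C^2$, then the number of zeros of $\Theta_n$ in $\mathcal K$ is bounded for large $n$.
\end{itemize}

\begin{lemma}\label{A1}
Let $J$ be a closed interval of length $2r$, and let $0<\eta<1$. Outside an event of probability at most $C\eta^{1/2}$, the following holds for every real $C^1$ function $\Xi$ with $|\Xi-Y_2|\le\eta$ and $|\Xi'-Y_2'|\le\eta$ on $J$. Each component of $\{u\in J:|Y_2|\le\eta\}$ lies in the interior of $J$ and contains exactly one zero of $Y_2$ and one of $\Xi$. Neither function has other zeros in $J$.
\end{lemma}

\pf Suppose that $|Y_2|>\eta$ at the end points of $J$ and that $\max(|Y_2|,|Y_2'|)>\eta$ on $J$. On each component, $Y_2$ and $\Xi$ are then strictly monotone and $Y_2$ runs between $-\eta$ and $\eta$. This gives the conclusion.

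The end point condition fails with probability $O(\eta)$. By Chebyshev's inequality, $\sup_J(|Y_2'|+|Y_2''|)\le\eta^{-1/4}$ except with probability $O(\eta^{1/2})$. If this bound holds and the second condition fails, then $|Y_2|,|Y_2'|\le2\eta^{3/4}$ at some point of a fixed grid of mesh $\eta$. The pair $(Y_2(u),Y_2'(u))$ has a bounded density, so this has probability $O(\eta^{-1}\eta^{3/2})$.\eop

\begin{lemma}\label{A2}
Fix $M>\tau$ and consider the elements of $\mathcal S_n$ with $t\le M$.

\noindent(a) Uniformly over them, $q=O_p(\delta)$.

\noindent(b) If $|\Delta|\to\infty$, then $t=\tau+o_p(1)$ uniformly over them.

\noindent(c) If $\Delta$ has a finite limit $\Delta_\infty$, their number is $O_p(1)$.
\end{lemma}

\pf By passing to subsequences we may assume that, almost surely, $\kappa\to1$, $\Pi_k\to P_0$ weakly, and $\Pi_ke^{\theta z}$ is bounded for each $\theta<1$.

We first show that $q\to0$ uniformly. Otherwise there is a sequence of solutions along which $(p_1,p_2)$ converges to a point with $q\ne0$, and hence with $p_2<0$. The two limiting roots may coincide. Let $R,V$ refer to the limit and $R_n,V_n$ to the sequence. Take $h\in V$ with $h(0)=0$, and let $h^{(n)}\in V_n$ have the same initial values up to the third derivative. Then $h^{(n)}$ is a combination, with bounded coefficients, of convolutions of two, three and four of the functions $e^{p_jz}$. Therefore $|h^{(n)}|\le C(z+z^3)e^{p_1z}$, while $R_n\ge c_0\min(z,1)e^{p_1z}$ by (\ref{Rform}). Thus $h^{(n)}/R_n$ is bounded by $C(1+z)^3$ and converges to $h/R$ locally uniformly on $(0,\infty)$. Lemma \ref{L1} gives, in the limit,
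\begin{equation}\label{cheb}
\int_0^\infty\frac{h(1-R)}R\,e^{-z}dz=0 .
\end{equation}

By Rolle's theorem, a non-zero solution of a constant-coefficient homogeneous equation of order $m$ with real characteristic roots has at most $m-1$ real zeros, counted with multiplicity. The function $1-R$ solves such an equation of order three, and $1-R(0)=-q\ne0$. It is orthogonal to $1$ and $z$ in $L^2(P_0)$, so it changes sign at least twice on $(0,\infty)$. Hence it has exactly two zeros, both positive and simple. Since $\dim V=4$, we can choose $h\ne0$ in $V$ vanishing at these two points and at $0$. These zeros of $h$ are simple, and there are no others. Then $h(1-R)$ has constant sign on $(0,\infty)$, which contradicts (\ref{cheb}).

Next write (\ref{newsys}) as
\begin{equation}\label{ident}
\Pi_kh_j=q\,\Pi_k(h_j\varphi/R),\qquad j=1,2 .
\end{equation}
For any $\theta>0$, (\ref{Rform}) gives $R\ge c_0e^{-\theta z}$ once $|q|$ is small. Indeed, if $|p_2|\le\theta$, the first term of (\ref{Rform}) suffices. If $|p_2|>\theta$, then $|p_1|\le|q|/\theta\le\theta$, and the braces are at least $\min(1+q,w_1)\ge c_0$. Also $|h_j|,|\varphi|\le C(1+z)^3e^{\varsigma z}$. Since $2\varsigma<1$, the functions $h_j\varphi/R$ have an envelope $Ce^{\theta'z}$ with $\theta'<1$. It follows that $\Pi_k(h_j\varphi/R)-P_0(g_jg_1)\to0$ uniformly over the solutions.

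In a small complex neighbourhood of $\{q=0,\ \kappa=1,\ -\varsigma\le t\le M\}$, the functions $h_j(\kappa z)$ and $\varphi(\kappa z)$ have an envelope $Ce^{\theta''z}$ with $\theta''<1/2$. As in Lemma \ref{L2}, Cauchy's formula shows that $\sqrt k(P_k-P_A)h_j(\kappa\,\cdot)$ and its parameter derivatives are uniformly $O_p(1)$ in a smaller neighbourhood. Likewise $(P_A-P_0)h_j(\kappa\,\cdot)$ and its derivatives are $O(|A|)$. Finally, $P_0h_j(\kappa\,\cdot)=\kappa^{-1}\widetilde h_j(1/\kappa)=O(|\kappa-1|^2)$. Hence
\begin{equation}\label{hg}
\Pi_kh_j=P_kg_j+O_p(\delta|q|+\delta^2),\qquad P_kg_j=Am_j(t)+O_p(k^{-1/2}).
\end{equation}
By (\ref{inner}), equations (\ref{ident}) become $P_kg_1=qe^{-u}+o_p(|q|+\delta)$ and $P_kg_2=o_p(|q|+\delta)$. The first gives (a). If $|\Delta|\to\infty$, the second then gives $m_2(t)=o_p(1)$, which is (b).

For (c), put $q=\zeta/\sqrt k$. By (a), it suffices to count the solutions with $(\zeta,t)$ in a fixed rectangle $\mathcal K=[-K,K]\times[-\varsigma,M]$. Since $\max_iE_i=\log k+O_p(1)$ and $\theta''<1/2$, we have $\max_i|q\varphi(z_i)|=o_p(1)$ uniformly in a complex neighbourhood of $\mathcal K$. There the map $\sqrt k\,(\Pi_k(h_j/R))_{j=1,2}$ is holomorphic with probability tending to one. We use $h_j/R=h_j-qh_j\varphi/R$, (\ref{hg}), the central limit theorem and Montel's theorem. They show that this map converges in law, locally uniformly, to
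\[
\left(\Delta_\infty m_1(t)+e^{-u/2}Y_1(u)-\zeta e^{-u},\ \ \Delta_\infty m_2(t)+e^{-u/2}Y_2(u)\right).
\]
The second component depends only on $t$ and is almost surely not identically zero. The first then determines $\zeta$. So the zeros are isolated, and (R) with Skorokhod's representation gives (c).\eop

\begin{lemma}\label{A3}
(a) Uniformly over the elements of $\mathcal S_n$ with $t\ge4$, we have $q=O_p(1)$ and $t=O_p(k)$.

\noindent(b) For every $q_0>0$,
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\mathbf P(\text{some element of $\mathcal S_n$ has }M\le t\le k/M\text{ and }|q|>q_0)=0 .
\]
(c) For fixed $M$, the number of elements of $\mathcal S_n$ with $t\ge k/M$ is $O_p(1)$, and $\Lambda\le O_p(1)$ uniformly over them.
\end{lemma}

\pf Write (\ref{Rform}) as $R=w_1e^{p_1z}(1+ye^{-\vartheta z})$, where $y:=(1+q)/w_1-1\ge-1$. Let $\nu$ be the measure with mass $\vartheta/k$ at each point $\vartheta z_i$. System (\ref{system}) becomes
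\begin{equation}\label{nu}
\int\frac{d\nu(x)}{e^x+y}=\frac{w_1\vartheta}{1-p_2},\qquad\int\frac{x\,d\nu(x)}{e^x+y}=\frac{w_1\vartheta^2}{(1-p_2)^2}.
\end{equation}

(a) Since $-1<p_1<1/2$ and $t\ge4$, the number $w_1$ and both right-hand sides lie between positive constants. By (\ref{Wel}),
\begin{equation}\label{dom}
\nu[0,x]=\vartheta F_k\big(x/(\kappa\vartheta)\big)\le O_p(1)\,x\quad\text{simultaneously for all }x,\vartheta>0 .
\end{equation}
For $y>0$, the first integral in (\ref{nu}) is thus at most $O_p(1)\log(1+y)/y$. Hence $y=O_p(1)$ and $q=O_p(1)$. It follows that $p_1$, $w_1-1$ and $q-y$ are $O_p(1/t)$, and that both right-hand sides in (\ref{nu}) are $1+O_p(1/t)$. The quotient of the two equations shows that $1/(1-p_2)$ is a weighted mean of the $z_i$. So $1-p_2\le1/\min_iz_i=O_p(k)$.

(b) Fix $x>0$, and let $n\to\infty$ and then $M\to\infty$. By (\ref{Wel}) and $F_A(z)=z\{1+O(|A|+z)\}$, we have $\nu[0,x]\to x$ in probability, uniformly over $M\le t\le k/M$. With (\ref{dom}), this gives, for fixed $\varepsilon\in(0,1)$ and in the same sense,
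\[
\int\frac{x\,d\nu(x)}{e^x\pm\varepsilon}\to\int_0^\infty\frac{x\,dx}{e^x\pm\varepsilon}.
\]
The limit is below one for the plus sign and above one for the minus sign. The second integral in (\ref{nu}) decreases in $y$, and its right-hand side tends to one. Hence $|y|<\varepsilon$ at all these solutions, with probability tending to one. Since $q-y=O_p(1/t)$, this proves (b).

(c) By (a) and (\ref{dom}),
\[
\Lambda\le k(p_1+\log w_1)+|y|\sum_ie^{-\vartheta z_i}=O_p(k/t)=O_p(1).
\]
Put $\omega:=t/k$. By (a), it suffices to count the solutions with $(q,\omega)$ in a fixed rectangle $\mathcal K=[-1,K]\times[1/M,K]$. The ordered values of the $kz_i$ converge in law to the points $\Gamma_1<\Gamma_2<\cdots$ of a unit Poisson process. By (\ref{Wel}), the $i$th of them is at least $i/O_p(1)$, simultaneously in $i$. Along subsequences, Skorokhod's representation makes both the convergence and this bound almost sure.

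For complex $(q,\omega)$ near $\mathcal K$, the quantities $y=q+O(1/k)$, $\vartheta=k\omega+O(1/k)$ and the right-hand sides $1+O(1/k)$ of (\ref{nu}) are holomorphic. The differences between the two sides of (\ref{nu}) therefore converge, uniformly in a complex neighbourhood of $\mathcal K$, to
\[
\Theta_1=\sum_i\frac{\omega}{e^{\omega\Gamma_i}+q}-1,\qquad\Theta_2=\sum_i\frac{\omega^2\Gamma_i}{e^{\omega\Gamma_i}+q}-1 .
\]
For real $\omega>0$, $\Theta_1$ decreases from $+\infty$ to $-1$ on $q>-e^{\omega\Gamma_1}$, with $\partial_q\Theta_1<0$. So its zeros in this region form the graph of a real analytic function of $\omega\in(0,\infty)$. Along this graph $\Theta_2$ is analytic, and it is positive when $\omega\Gamma_1>1$. Its zeros on the graph are thus of finite order. By the holomorphic implicit function theorem, every common zero of $\Theta_1$ and $\Theta_2$ in $\mathcal K$ is isolated in $\mathbb C^2$. An application of (R) completes the proof.\eop

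\end{document}
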